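\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\reg}{\mathit{reg}}

\begin{document}
\title{Implicit regularization from label noise:\\ a short proof via a quadratic change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanc, Gupta, Valiant and Valiant determined which parameter vectors of zero training error repel stochastic gradient descent with label noise. Their criterion involves an implicit regularizer, the mean squared norm of the model's gradient on the training data. We give a short, elementary proof of their theorem, under the same hypotheses and with a sharper error bound. After an explicit quadratic polynomial is subtracted from the parameters, the gradient of the regularizer appears in the expectation of a single update. One application of the Azuma--Hoeffding inequality then controls the whole trajectory. The proof needs no mixing estimate, auxiliary process or limit theorem, and it does not assume that the set of zero training error is a manifold.
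\end{abstract}

\section{Introduction}

Why should noise of mean zero push a network in a definite direction? Suppose that a model fits its training data exactly, and that we keep running stochastic gradient descent (SGD), adding fresh noise to the label at every step. The first update has expectation zero. Over many steps, however, the parameters drift systematically. Blanc, Gupta, Valiant and Valiant~\cite{BGVV} showed that for a model $h(x,\theta)$ and data $(x_1,y_1),\ldots,(x_n,y_n)$, this drift is governed by the implicit regularizer
\begin{equation}\label{eq:reg}
\reg(\theta)=\frac1n\sum_{i=1}^n\|\nabla_\theta h(x_i,\theta)\|^2 .
\end{equation}

The mechanism they identified is indirect. The noise makes the parameters fluctuate in the directions that affect the predictions, and these fluctuations exert a quadratic force in the remaining directions. This force agrees with the negative gradient of $\reg$, suitably scaled, only on average over a long time. Controlling that average is the hard part of their proof.

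In this paper we remove the averaging step. We change variables so that the quadratic force cancels \emph{at every step}, wherever the fluctuations happen to be, leaving the desired drift behind. This proves their theorem in the following form.

\begin{theorem}[informal]\label{thm:main}
Let $\theta^*$ have zero training error, and let $u$ be the component of $\nabla\reg(\theta^*)$ in the directions that preserve all training predictions to first order. Start SGD with label noise near $\theta^*$, with a small learning rate $\eta$. With overwhelming probability, it stays within about $\sqrt\eta$ of $\theta^*-\eta^2tu$ at all times $t\le\eta^{-1.6}$. On this time scale, therefore, $\theta^*$ repels the dynamics exactly when $u\ne0$, and in that case the regularizer decreases.
\end{theorem}

\subsection{Implications and Interpretations}

\paragraph{One estimate covers both cases.}
The repellent and non-repellent halves of the characterization follow from the same bound on the distance to $\theta^*-\eta^2tu$. The bound is $\eta^{1/2-\eps}$ for arbitrarily small $\eps>0$, where~\cite{BGVV} states $O(\eta^{0.44})$.

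\paragraph{Equilibrium is not needed.}
The original analysis is guided by the stationary distribution of an Ornstein--Uhlenbeck process. We use no information about the distribution of the iterates, other than that they stay in a ball of radius $O(\eta^{0.4})$. In particular, the drift is computed without first showing that some coordinates are much smaller than others.

\subsection{Future Directions}

Like the theorem of~\cite{BGVV}, our statement is local, and its constants depend on the model and on $\theta^*$. The time horizon is limited by the cubic terms that our change of variables leaves untouched. It would be interesting to know how much further corrections of higher degree can go at singular points of the zero-error set, where the manifold-based results below do not apply.

\subsection{Related Work}

The theorem, the diagonalizing coordinates, and the expansion of the update that we use are from Blanc et al.~\cite{BGVV}. So is the treatment of the mean-reverting coordinates by a geometrically weighted martingale. Their proof has three stages. The first bootstraps a loose bound on all coordinates into a tight bound on the mean-reverting ones. The second proves concentration of time-averaged products of coordinates, using a Doob martingale revealed in blocks of optimized length. The third is an induction over time, split into two regimes. In our proof the product rule replaces the second stage, and the other two become a single stopped martingale bound.

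Damian, Ma and Lee~\cite{DML} couple SGD to gradient descent on a regularized loss plus an auxiliary Ornstein--Uhlenbeck process. Their analysis handles large learning rates and approximate minimizers, and gives global convergence under a Kurdyka--\L ojasiewicz condition. It also requires concentration of the time-averaged second moments of the fluctuations.

The closest idea to ours is that of Li, Wang and Arora~\cite{LWA}, who build on Katzenberger~\cite{Kat}. They follow $\Phi(\theta)$, the limit of gradient flow started at $\theta$. Because gradient flow preserves $\Phi$, its drift comes entirely from the second-order term in It\^o's formula. The second derivatives of $\Phi$ are found from a Lyapunov equation; see also Parsons and Rogers~\cite{PR}. This gives a short derivation of the drift over $\eta^{-2}$ steps, once Katzenberger's limit theorem and the smoothness of $\Phi$ are granted. It assumes a manifold of minimizers whose tangent space is the kernel of the Hessian of the loss. Its conclusion is convergence in distribution, which neither resolves displacements of size $\eta^{0.4}$ nor gives exponential tail bounds. Gu et al.~\cite{GLHA} prove a quantitative version for smooth compact manifolds, and Shalova et al.~\cite{SSP} treat more general noise. St\'ephanovitch and Stromme~\cite{SS} recently presented a one-step expansion of $\Phi$ as a heuristic, relying on~\cite{LWA} for the proof.

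In the setting of~\cite{LWA}, our corrected coordinates are the second-order Taylor polynomials of the tangential coordinates of $\Phi$. Our contribution is the observation that these polynomials can be written down whether or not $\Phi$ exists, and that they suffice to prove the theorem of~\cite{BGVV} directly in discrete time. The underlying devices are classical. Removing quadratic terms by a change of variables is the first step of Poincar\'e's normal form~\cite{Arn}, and replacing a time average by a small additive correction is the perturbed test function method~\cite{PSV,Kus}. The only probabilistic result that we import is the Azuma--Hoeffding inequality.

\section{Formal statement of the characterization}\label{sec:formal}

Fix $\theta^*\in\mathbb R^p$ with $h(x_i,\theta^*)=y_i$ for all $i$. Assume that each $h(x_i,\cdot)$ has bounded derivatives up to third order in a neighborhood of $\theta^*$. A step of \emph{SGD with label noise} is
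\begin{equation}\label{eq:sgd}
\theta\leftarrow\theta-\eta\nabla_\theta\big(h(x_i,\theta)-y_i-Z\big)^2 .
\end{equation}
Here $i$ is uniform on $\{1,\ldots,n\}$, and $Z$ has mean $0$, variance $1$, and magnitude bounded by a constant. The two are drawn independently of each other and of the past. Write $\theta(t)$ for the parameters after $t$ steps, and let $T=\lfloor\eta^{-1.6}\rfloor$. The next two definitions are from~\cite{BGVV}.

\begin{definition}\label{def:rep}
The point $\theta^*$ is \emph{strongly-repellent} if there are constants $c_1,c_2>0$ with the following property. Whenever $\eta$ is small enough and $\|\theta(0)-\theta^*\|\le\eta^{0.5}$, with probability at least $1-\exp(-\eta^{-\Omega(1)})$,
\[
\|\theta(T)-\theta^*\|\ge c_1\eta^{0.4}
\quad\text{and}\quad
\reg(\theta(0))-\reg(\theta(T))=c_2\eta^{0.4}+o(\eta^{0.4}).
\]
\end{definition}

\begin{definition}\label{def:non}
The point $\theta^*$ is \emph{non-repellent} if, whenever $\eta$ is small enough and $\|\theta(0)-\theta^*\|\le\eta^{0.5}$, with probability at least $1-\exp(-\eta^{-\Omega(1)})$ we have $\|\theta(t)-\theta^*\|\le\eta^{0.44}$ for all $t\le T$.
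\end{definition}

\paragraph{Theorem~\ref{thm:main}.}
{\itshape
Let $u$ be the orthogonal projection of $\nabla\reg(\theta^*)$ onto the subspace
\[
K=\{v:\langle v,\nabla_\theta h(x_i,\theta^*)\rangle=0\text{ for all }i\},
\]
and fix $\eps\in(0,0.1]$. If $\eta$ is small enough and $\|\theta(0)-\theta^*\|\le\eta^{0.5}$, then with probability at least $1-\exp(-\Omega(\eta^{-2\eps}))$,
\begin{equation}\label{eq:track}
\|\theta(t)-\theta^*+\eta^2tu\|\le\eta^{1/2-\eps}\qquad\text{for all }t\le T.
\end{equation}
In particular, $\theta^*$ is non-repellent if $u=0$. If $u\neq0$, it is strongly-repellent, with any $c_1\in(0,\|u\|)$ and with $c_2=\|u\|^2$.}

\medskip
Every direction tangent to the zero-error set lies in $K$. Hence $u\ne0$ whenever $\reg$ has a nonzero derivative along that set, which is how~\cite{BGVV} phrases the second case.

In~\cite{BGVV}, both constants of Definition~\ref{def:rep} are written with the same letter $c$. They can be taken equal when $\|u\|<1$, but in general they must be read as separate constants. For example, take one data point with $h=\theta_1\theta_2$, label $0$, and $\theta^*=(0,1)$. Then $u=(0,2)$, so by~\eqref{eq:track} the distance travelled is asymptotic to $2\eta^{0.4}$, while the decrease in $\reg$ is asymptotic to $4\eta^{0.4}$.

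\section{Intuition of the proof, via a quadratic change of variables}

The first two subsections fix the notation for the proof, which is given in full in Appendix~\ref{app:proof}. The third is motivation only.

\subsection{Preliminaries and Notation}\label{sec:notation}

Translate so that $\theta^*=0$. As in~\cite{BGVV}, $h_i^j$ and $h_i^{j,k}$ denote the first and second partial derivatives of $h(x_i,\cdot)$ at the origin, and $\E_i$ denotes the average over $i$. We write $\delta_{k\ell}$ for the Kronecker delta. Implied constants, and the meaning of ``small enough'', may depend on the model, the data, $\theta^*$, $\eps$ and the bound on $Z$. They do not depend on $\eta$, on $t$ or on the trajectory.

\subsection{Diagonalizing the restoring force}\label{sec:diag}

The update~\eqref{eq:sgd} and the regularizer~\eqref{eq:reg} have the same form in every orthonormal basis. We may therefore assume that the positive semidefinite matrix $\E_i[h_i^kh_i^\ell]$ is diagonal:
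\begin{equation}\label{eq:diag}
\E_i[h_i^kh_i^\ell]=\gamma_k\delta_{k\ell},\qquad\gamma_k\ge0 .
\end{equation}
Call coordinate $j$ \emph{damped} if $\gamma_j>0$, and \emph{flat} if $\gamma_j=0$. A flat coordinate has $h_i^j=0$ for every $i$. Since $\E_i\langle v,\nabla_\theta h(x_i,0)\rangle^2=\sum_k\gamma_kv_k^2$, the flat axes span $K$. Define
\[
r^j_{k\ell}=\E_i[h_i^{j,k}h_i^\ell],
\]
and note that $r^j_{k\ell}=0$ whenever $\ell$ is flat. Differentiating~\eqref{eq:reg} gives
\begin{equation}\label{eq:u}
u_j=2\sum_kr^j_{kk}\quad\text{for flat }j,\qquad u_j=0\quad\text{for damped }j.
\end{equation}

\subsection{Intuition behind the correction}

To leading order, one step changes a flat coordinate $\theta_j$ by $-2\eta\sum_{k,\ell}r^j_{k\ell}\theta_k\theta_\ell$ in expectation. The same step changes the product $\theta_k\theta_\ell$ by $-2\eta(\gamma_k+\gamma_\ell)(\theta_k\theta_\ell-\eta\delta_{k\ell})$ in expectation. The same monomials occur in both expressions. So if we subtract from $\theta_j$ each product $\theta_k\theta_\ell$ with weight $r^j_{k\ell}/(\gamma_k+\gamma_\ell)$, they all cancel. We never have to divide by zero, because $r^j_{k\ell}$ vanishes unless $\gamma_\ell>0$. What survives is the constant $-2\eta^2\sum_kr^j_{kk}=-\eta^2u_j$. The correction is quadratic, so at distance $\eta^{0.4}$ from the origin it has size only $O(\eta^{0.8})$ and can be discarded at the end.

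\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use the notation of Sections~\ref{sec:notation} and~\ref{sec:diag}. Define a quadratic map $q:\mathbb R^p\to\mathbb R^p$ by
\[
q_j(\theta)=\sum_{k,\ell\,:\,\gamma_\ell>0}\frac{r^j_{k\ell}}{\gamma_k+\gamma_\ell}\,\theta_k\theta_\ell\quad\text{for flat }j,
\qquad q_j=0\quad\text{for damped }j.
\]
We will follow the corrected deviation from the predicted path,
\[
X(t)=\theta(t)+\eta^2tu-q(\theta(t)).
\]
Let $R=(\|u\|+1)\eta^{0.4}$ and $\rho_j=1-2\eta\gamma_j$. For small $\eta$, every $\rho_j$ lies in $(0,1]$.

\subsection{Analysis of a single update}

\begin{lemma}\label{lem:step}
Let $\xi_j(t)=X_j(t+1)-\rho_jX_j(t)$, and let $\E$ denote expectation conditioned on the first $t$ steps. If $\|\theta(t)\|\le R$, then $\|\theta(t+1)-\theta(t)\|=O(\eta)$, and
\begin{align*}
\xi_j(t)&=O(\eta), & \E\,\xi_j(t)&=O(\eta R^2) &&\text{for damped }j,\\
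\xi_j(t)&=O(\eta R), & \E\,\xi_j(t)&=O(\eta R^3) &&\text{for flat }j.
\end{align*}
\end{lemma}

\begin{proof}
Write $\theta=\theta(t)$ and $\Delta=\theta(t+1)-\theta(t)$. Taylor's theorem, applied to $h(x_i,\cdot)$ and to its gradient in~\eqref{eq:sgd}, gives
\begin{equation}\label{eq:taylor}
\Delta_j=2\eta\Big(Z-\sum_\ell h_i^\ell\theta_\ell+O(R^2)\Big)\Big(h_i^j+\sum_kh_i^{j,k}\theta_k+O(R^2)\Big),
\end{equation}
where neither remainder depends on $Z$. Using $\E Z=0$ and~\eqref{eq:diag}, we get for every $j$
\begin{equation}\label{eq:first}
\Delta_j=2\eta Zh_i^j+O(\eta R),\qquad \E\Delta_j=-2\eta\gamma_j\theta_j+O(\eta R^2).
\end{equation}
In particular $\|\Delta\|=O(\eta)$. For damped $j$ we have $\xi_j(t)=\Delta_j+2\eta\gamma_j\theta_j$, so~\eqref{eq:first} proves both claims in that case.

For flat $j$ we have $h_i^j=0$, and~\eqref{eq:taylor} gives the finer estimates
\begin{equation}\label{eq:flat}
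\Delta_j=O(\eta R),\qquad \E\Delta_j=-2\eta\sum_{k,\ell}r^j_{k\ell}\theta_k\theta_\ell+O(\eta R^3).
\end{equation}
The step changes a product $\theta_k\theta_\ell$ by $D_{k\ell}=\theta_k\Delta_\ell+\theta_\ell\Delta_k+\Delta_k\Delta_\ell=O(\eta R)$. By~\eqref{eq:first}, \eqref{eq:diag} and $\E Z^2=1$, we have $\E[\Delta_k\Delta_\ell]=4\eta^2\gamma_k\delta_{k\ell}+O(\eta^2R)$. Since $\eta\le R^2$, this and~\eqref{eq:first} yield
\begin{equation}\label{eq:product}
\E D_{k\ell}=-2\eta(\gamma_k+\gamma_\ell)(\theta_k\theta_\ell-\eta\delta_{k\ell})+O(\eta R^3).
\end{equation}
Now $\rho_j=1$, so
\[
\xi_j(t)=\Delta_j+\eta^2u_j-\sum_{k,\ell\,:\,\gamma_\ell>0}\frac{r^j_{k\ell}}{\gamma_k+\gamma_\ell}\,D_{k\ell}=O(\eta R).
\]
Take expectations using~\eqref{eq:flat} and~\eqref{eq:product}, and recall that $r^j_{k\ell}=0$ when $\gamma_\ell=0$. Every term in $\theta_k\theta_\ell$ cancels, leaving
\[
\E\,\xi_j(t)=\eta^2u_j-2\eta^2\sum_kr^j_{kk}+O(\eta R^3).
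\]
By~\eqref{eq:u}, this is $O(\eta R^3)$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

The Azuma--Hoeffding inequality~\cite{Azu} states that if martingale differences $M_s$ satisfy $|M_s|\le a_s$ for constants $a_s$, then $\Pr[\,|\sum_sM_s|\ge\lambda\,]\le2\exp(-\lambda^2/(2\sum_sa_s^2))$ for all $\lambda>0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau\ge1$ be the first time at which $\|\theta(\tau)\|>R$, or $\infty$ if there is none. Unrolling the definition of $\xi_j$ shows that for $t\le\tau$,
\begin{equation}\label{eq:unroll}
X_j(t)=\rho_j^tX_j(0)+S_j(t),\qquad\text{where}\quad S_j(t)=\sum_{s=0}^{t-1}\rho_j^{t-1-s}\,\xi_j(s)\,\mathbf 1_{\{s<\tau\}}.
\end{equation}
The sum $S_j(t)$ is defined for all $t$. Fix $j$ and $1\le t\le T$, and split the $s$th summand into its expectation given the first $s$ steps and a martingale difference. The event $\{s<\tau\}$ is determined by those steps, and Lemma~\ref{lem:step} applies on it. The weights $\rho_j^{t-1-s}$, and hence also their squares, sum to $O(1/\eta)$ for damped $j$ and to at most $T$ for flat $j$. We therefore have the following deterministic bounds:
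\[
\begin{array}{l|c|c}
 & \text{sum of conditional expectations} & \sum_s a_s^2\\ \hline
j\text{ damped} & O(\eta^{-1}\cdot\eta R^2)=O(\eta^{0.8}) & O(\eta^{-1}\cdot\eta^2)=O(\eta)\\
j\text{ flat} & O(T\cdot\eta R^3)=O(\eta^{0.6}) & O(T\cdot\eta^2R^2)=O(\eta^{1.2})
\end{array}
\]
Apply Azuma--Hoeffding with $\lambda=\eta^{1/2-\eps}/(2\sqrt p)$, and take a union bound over the $pT$ pairs $(j,t)$. With probability at least $1-\exp(-\Omega(\eta^{-2\eps}))$,
\[
\|S(t)\|\le\tfrac12\eta^{1/2-\eps}+O(\eta^{0.6})\qquad\text{for all }t\le T.
\]

Suppose that this event occurs, and let $t\le\min(\tau,T)$. Each step before time $\tau$ has length $O(\eta)$, so $\|\theta(t)\|\le R+O(\eta)$ and $\|q(\theta(t))\|=O(\eta^{0.8})$. Also $\|X(0)\|=O(\eta^{1/2})$. By~\eqref{eq:unroll}, for small $\eta$,
\[
\|\theta(t)+\eta^2tu\|\le\|X(0)\|+\|S(t)\|+\|q(\theta(t))\|\le\tfrac12\eta^{1/2-\eps}+O(\eta^{1/2})\le\eta^{1/2-\eps}.
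\]
Since $\eps\le0.1$, it follows that $\|\theta(t)\|\le\eta^{0.4}\|u\|+\eta^{0.4}=R$, so $t\ne\tau$. Hence $\tau>T$, and~\eqref{eq:track} is proved.

Finally, take $\eps=0.06$. If $u=0$, then~\eqref{eq:track} is exactly the requirement of Definition~\ref{def:non}. If $u\ne0$, it gives $\theta(T)=-\eta^{0.4}u+O(\eta^{0.44})$, so $\|\theta(T)\|\ge c_1\eta^{0.4}$ for any fixed $c_1<\|u\|$ and small $\eta$. Moreover, $\reg$ has bounded second derivatives near $0$, and $\langle\nabla\reg(0),u\rangle=\|u\|^2$. Thus
\[
\reg(\theta(0))-\reg(\theta(T))=\langle\nabla\reg(0),\,\theta(0)-\theta(T)\rangle+O(\eta^{0.8})=\|u\|^2\eta^{0.4}+O(\eta^{0.44}),
\]
as Definition~\ref{def:rep} requires.
\end{proof}

\end{document}
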